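# Naive Penalized Spline Estimators of Derivatives Tuned by GCV or REML: Exact Rates of Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract:* We find the exact $L_2$ rate of convergence of a differentiated penalized spline whose smoothing parameter is selected from the data to estimate the regression function itself. For every growth rate $o(n)$ of the number of knots, generalized cross validation (GCV) attains the best worst-case rate available to any choice of smoothing parameter. Restricted maximum likelihood (REML) can be slower, and even inconsistent. If GCV also selects the number of knots, the optimal rate is attained without knowledge of the smoothness. The rates hold in probability for any error distribution with finite variance.

## 1. Introduction

Suppose that we observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at fixed points $x_i\in[0,1]$. The errors are independent draws from a fixed distribution with mean zero and unknown variance $\sigma^2\in(0,\infty)$. The function $f$ has $p$ derivatives, and the target is $f^{(r)}$, for instance the velocity or acceleration of a growth curve. The optimal rate for the squared $L_2$ error is $n^{-2(p-r)/(2p+1)}$ (Stone, 1982).

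Derivatives can be estimated by local polynomials (Fan and Gijbels, 1996), smoothed difference quotients (De Brabanter et al., 2013), or splines (Zhou and Wolfe, 2000). The simplest practice is to tune a fit for $f$ and then differentiate it. Antwi Boasiako and Staudenmayer (2022) call this the *naive* estimator. For a spline of order $q$ with $K$ knots, a penalty of order $m\le\min(p,q)$, and a deterministic smoothing parameter $\lambda$, their theorem can be written as
$$E\|\hat f^{(r)}-f^{(r)}\|^2=O(K^{-2(q-r)})+o(K^{-2(p-r)})+O\Big[\Big(\frac KN\Big)^{2r}\Big\{\frac{N^{2r+1}}n+\lambda^2N^{2m+2r}\Big\}\Big],\tag{1.1}$$
where $N=\min(K,\lambda^{-1/2m})$. This gives the optimal rate when $K$ has order $n^{1/(2p+1)}$ and $\lambda$ is suitably small, so it requires knowledge of $p$. Their Remark 3 leaves open whether the usual data-driven choices of $\lambda$ achieve that rate. Their Remark 2 raises the comparison with an oracle that tunes for the derivative. They study both questions by simulation.

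Several lines of work bear on these questions. Rates for penalized splines with deterministic $\lambda$ are given by Claeskens et al. (2009), Xiao (2019), and Huang and Su (2021), and for derivatives by Kalogridis and Van Aelst (2019). Rice and Rosenblatt (1983) showed that boundary effects limit the rates of smoothing splines. The tendency of likelihood methods to undersmooth very smooth functions goes back to Wahba (1985); see also Krivobokova (2013) and Szabó et al. (2013).

The closest results concern losses stronger than the one used for tuning. Wahba and Wang (1990) studied how the optimal parameter depends on the loss, and Lukas (1993) analyzed the minimizer of the *expected* GCV score in such losses. Building on Kneip (1994), Li and Werner (2020) proved order optimality of unbiased prediction risk minimization, with Gaussian noise of known level and under spectral source conditions. Jahn and Kirilin (2025) treated GCV for spectral cut-off. Liu and Li (2022) obtained derivative rates up to a logarithm for empirical Bayes Gaussian processes on periodic classes. For splines, source conditions or periodicity impose boundary conditions on a smooth $f$, and these results do not describe the role of the number of knots.

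Here we answer both questions. We give matching upper and lower bounds for the actual GCV and REML minimizers, without boundary conditions, normality, or the restriction $m\le p$. The lower bound for GCV applies to every choice of $\lambda$, including choices that use the true $f$. We also find the exact worst-case cost of each selector relative to the oracle, and we sharpen (1.1) along the way.

Section 2 defines the estimators, Section 3 states and discusses the results, and Section 4 concludes. The appendix contains the proofs, followed by the technical lemmas.

## 2. Penalized Splines & the Naive Derivative Estimator

### 2.1 Splines

Fix $q\ge2$ and knots $0=t_0<\dots<t_{K+1}=1$ with largest spacing $h$. Let $\mathcal S$ consist of the $C^{q-2}$ functions that are polynomials of degree less than $q$ between knots. Its dimension is $d=K+q$. For $s\in\mathcal S$, let $[s]_i$ be the jump of $s^{(q-1)}$ at $t_i$.

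### 2.2 Penalized Splines & the Naive Estimator

For $0\le\lambda\le\infty$, let $\hat f_\lambda$ minimize
$$\frac1n\sum_{i=1}^n\{y_i-s(x_i)\}^2+\lambda J(s),\qquad s\in\mathcal S,$$
with $\lambda=\infty$ understood as a limit. We consider the three standard penalties of order $m\ge1$.

* **O-splines:** $m<q$ and $J(s)=\int_0^1(s^{(m)})^2$.
* **P-splines** (Eilers and Marx, 1996): $m\le q$ and $J(s)=h^{1-2m}\sum_j(\Delta^m\alpha_j)^2$. The $\alpha_j$ are the B-spline coefficients of $s$ on equally spaced knots, continued outside $[0,1]$.
* **T-splines:** $m=q$ and $J(s)=h^{-1}\sum_{i=1}^K[s]_i^2$.

Let $H_\lambda$ be the $n\times n$ smoother matrix. The REML choice $\hat\lambda_1$ (Wahba, 1985) and the GCV choice $\hat\lambda_2$ (Craven and Wahba, 1979) are measurable global minimizers of
$$\frac{y^T(I-H_\lambda)y}{\{\det^+(I-H_\lambda)\}^{1/(n-m)}}\quad(0<\lambda\le\infty),\qquad\frac{y^T(I-H_\lambda)^2y}{(1-\operatorname{tr}H_\lambda/n)^2}\quad(0\le\lambda\le\infty),$$
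respectively. Here $\det^+$ is the product of the nonzero eigenvalues. If $\hat f_0$ interpolates the data, both choices are set to zero. Throughout, **$\kappa=1$ denotes REML and $\kappa=2$ denotes GCV**. The naive estimator is $\hat f^{(r)}_{\hat\lambda_\kappa}$, and its tuning involves none of $r$, $p$ and $\sigma$.

## 3. Main Results

### 3.1 Notation

We write $\|\cdot\|$ for the $L_2[0,1]$ norm and $\langle g,v\rangle_n=n^{-1}\sum_ig(x_i)v(x_i)$, with norm $\|\cdot\|_n$. The orthogonal projection onto $\mathcal S$ for this inner product is $\Pi$.

For an integer $p$, the Sobolev space $W^p$ has norm $\|f\|_{W^p}^2=\sum_{k\le p}\|f^{(k)}\|^2$. Let $\mathcal F_p=\{f:\|f\|_{W^p}\le C_0\}$, for an arbitrary fixed $C_0>0$. The loss and the approximation error are
$$L(\lambda)=\|\hat f_\lambda^{(r)}-f^{(r)}\|^2,\qquad A(f)=\inf_{s\in\mathcal S}\|s^{(r)}-f^{(r)}\|^2 .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $K$, $\lambda$ or, unless stated otherwise, $f$. All statements are for sufficiently large $n$. We write $E[X;\mathcal E]=E[X1_{\mathcal E}]$.

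### 3.2 Assumptions

1. $K\to\infty$ and $K=o(n)$.
2. The ratio of the largest to the smallest knot spacing is bounded.
3. $\|s\|_n\asymp\|s\|$ for all $s\in\mathcal S$.
4. $J$ is one of the penalties of Section 2.2.

Assumption 3 is weaker than the design condition used for (1.1). That condition is $\sup|Q_n-Q|=o(K^{-1})$, where $Q_n$ is the design distribution function and $Q$ has a positive smooth density. It implies
$$\Big|\int s^2\,d(Q_n-Q)\Big|\le o(K^{-1})\|s\|\|s'\|=o(\|s\|^2).$$

Define
$$p_1=\min(p,m),\qquad p_2=\min(p,m+\tfrac12),$$
$$M_\kappa=\begin{cases}\min\{K,n^{1/(2p_\kappa+1)}\},&r\le m,\\ K,&r>m,\end{cases}\qquad\qquad\psi_\kappa=K^{-2(p-r)}+\frac{M_\kappa^{2r+1}}n .$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $1\le r<p\le q$ and $\kappa\in\{1,2\}$.*

*(a) There are events $\mathcal E_n$, not depending on $f$, such that $P(\mathcal E_n)\to1$ and*
$$\sup_{f\in\mathcal F_p}E[L(\hat\lambda_\kappa);\mathcal E_n]\lesssim\psi_\kappa .$$
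*The restriction to $\mathcal E_n$ can be dropped if $K=O(M_\kappa)$, or if the errors have moments of all orders.*

*(b) No choice of $\lambda$ has a better rate than GCV: for some $c>0$,*
$$\sup_{f\in\mathcal F_p}P\Big\{\inf_{0\le\lambda\le\infty}L(\lambda)\ge c\min(1,\psi_2)\Big\}\ge\frac12 .$$

*(c) The rate for REML is also exact: for some $c>0$,*
$$\sup_{f\in\mathcal F_p}P\{L(\hat\lambda_1)\ge c\min(1,\psi_1)\}\ge\frac12.$$
*If $r\le m\le p$, then every fixed $f\in\mathcal F_p$ that is not a polynomial of degree less than $m$ satisfies $P\{L(\hat\lambda_1)\ge c_fM_1^{2r+1}/n\}\to1$ for some $c_f>0$.*

Theorem 1 shows that no choice of $\lambda$ can repair an excess of knots when $p>m$. The number of knots can, however, also be chosen naively. Take equally spaced knots and candidates $K\in\{1,3,7,\dots,\bar K\}$, where $\bar K+1$ is a power of two. Let $\hat K$ minimize the GCV score of the unpenalized fit. Let $\tilde f$ be the penalized spline with $\hat K$ knots, tuned by either GCV or REML.

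**Theorem 2.** *Let Assumptions 1–4 hold for $K=\bar K$, and let $\bar K\ge n^{1/5}$. For all $1\le r<p\le q$, whatever the penalty order, there is a constant $C$ such that*
$$\inf_{f\in\mathcal F_p}P\big\{\|\tilde f^{(r)}-f^{(r)}\|^2\le Cn^{-2(p-r)/(2p+1)}\big\}\to1 .$$
*If the errors have moments of all orders, the same rate holds in expectation, uniformly over $\mathcal F_p$.*

The last theorem compares the naive estimator with the oracle one function at a time. Put
$$R^*=\inf_\lambda EL(\lambda),\qquad\gamma_\kappa=\frac{4m+2r+1}{2\kappa m+1}.$$

**Theorem 3.** *Let Assumptions 1–4 hold and let $1\le r\le\min(m,q-1)$. For every sequence $f=f_n\in\mathcal F_r$ with $nR^*\to\infty$,*
$$nL(\hat\lambda_\kappa)=O_P\{(nR^*)^{\gamma_\kappa}\}.$$
*The exponent is sharp: for some such sequence, $nL(\hat\lambda_\kappa)\gtrsim(nR^*)^{\gamma_\kappa}$ with probability tending to one.*

All proofs are in the appendix.

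### 3.3 Remarks

**Remark 1.** Theorem 1 identifies exactly when the naive estimator attains the optimal rate.

**Remark 1a** (Small number of knots). If $K\asymp n^{1/(2p+1)}$, both GCV and REML attain the optimal rate in mean square, with only a finite error variance. The small shortfall of REML in this scenario in the simulations of Antwi Boasiako and Staudenmayer (2022) is therefore a finite-sample effect.

**Remark 1b** (Large number of knots). If $p\le m$, both selectors are optimal if and only if $K\gtrsim n^{1/(2p+1)}$. If $p>m$, they are optimal if and only if $K\asymp n^{1/(2p+1)}$. Table 1 covers the most common setting. In its last row, REML is inconsistent for $f''$ at *every* nonlinear $f\in W^4$.

| Knots | Choice of $\lambda$ | $f'$ | $f''$ | $f'''$ |
|---|---|---|---|---|
| $K\asymp n^{1/9}$, or $\hat K$ | GCV or REML | $n^{-2/3}$ | $n^{-4/9}$ | $n^{-2/9}$ |
| $K\gtrsim n^{1/6}$ | GCV, or best possible | $n^{-1/2}$ | $n^{-1/6}$ | inconsistent |
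| $K\gtrsim n^{1/5}$ | REML | $n^{-2/5}$ | inconsistent | inconsistent |

*Table 1: Worst-case order of the squared $L_2$ error for cubic splines with $m=2$ and $p=4$.*

**Remark 2.** For $m=2$, the exponents in Theorem 3 for $f'$ and $f''$ are $11/9$ and $13/9$ under GCV. Under REML they are $11/5$ and $13/5$. Thus GCV has the oracle's worst-case rate, but it can lose a power of $n$ at particular functions.

**Remark 3.** The proof also improves (1.1) for deterministic $\lambda\in[0,1]$. For $1\le r\le p\le q$, $r<q$ and $f\in\mathcal F_p$,
$$EL(\lambda)\lesssim A(f)+\Big(\frac KN\Big)^{2(r-m)_+}\Big\{\frac{N^{2r+1}}n+\lambda^2N^{4m+2r-2p_2}\Big\}.\tag{3.1}$$
For $f\in C^p$, the term $A(f)$ is bounded by the first two terms of (1.1). In the remaining terms, (3.1) gains a factor $(K/N)^{2\min(r,m)}$, and a further factor $N$ in the squared shrinkage bias when $p>m$.

## 4. Conclusion

In terms of worst-case rates, nothing is lost by tuning a penalized spline with GCV and then differentiating it. The limiting factor is the number of knots, which GCV can also select. REML matches GCV when there are few knots or when $p\le m$. With many knots and a smoother function it is slower, and it fails to estimate the penalized derivative consistently. These results concern $L_2$ rates; leading constants and uniform errors are not addressed.

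## Appendix

### A.1 Proofs of the Theorems

Both selectors are scale invariant, so we take $\sigma=1$. For $s\in\mathcal S$, put $|s|_k=\|s^{(k)}\|$ for $k<q$, and $|s|_q^2=h^{-1}\sum_i[s]_i^2$. Let $\mathcal P_k$ denote the polynomials of degree less than $k$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$, and let $G_l$ be the span of the functions $\chi(lx-i)$, $0\le i<l$. Then $\dim G_l=l$, and $\|g^{(k)}\|\asymp l^k\|g\|$ for $g\in G_l$ and $k\le q$.

We use the basis of Demmler and Reinsch (1975). It is a $\langle\cdot,\cdot\rangle_n$-orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathcal S$ that diagonalizes $J$, with eigenvalues $0=\rho_1=\dots=\rho_m<\rho_{m+1}\le\dots\le\rho_d$. For $j\le m$, we take $\phi_j$ to be a polynomial of degree $j-1$. Let $\Phi_l$ be the span of $\phi_1,\dots,\phi_l$, and set
$$c_j(g)=\langle g,\phi_j\rangle_n,\quad\theta_j=\sqrt n\,c_j(f),\quad z_j=\sqrt n\,c_j(\varepsilon),\quad Y_j=\theta_j+z_j,\quad Z_l=\sum_{j\le l}z_j^2,$$
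$$w_j=\frac1{1+\lambda\rho_j},\quad a_j=1-w_j,\quad b_j=1-a_j^\kappa,\quad\mathrm{df}(\lambda)=\sum_jw_j,\quad B(\lambda)=\sum_ja_j^\kappa\theta_j^2 .$$
Then $\hat f_\lambda=n^{-1/2}\sum_jw_jY_j\phi_j$, $Ez_j=0$ and $Ez_j^2=1$.

Let $e_\lambda=\hat f_\lambda-\Pi f$. Lemma 1(b) gives $A(f)\lesssim K^{-2(p-r)}$ on $\mathcal F_p$. Applied to $f-s$ with $k=r$, it also gives $\|(f-\Pi f)^{(r)}\|^2\lesssim A(f)$. Together with Lemma 2(b), this yields
$$L(\lambda)\asymp A(f)+|e_\lambda|_r^2,\qquad n|e_\lambda|_k^2\asymp\sum_{j>k}j^{2k}(w_jz_j-a_j\theta_j)^2\quad(0\le k\le m).\tag{A.1}$$

Let $N_\lambda=\min\{K,\max(1,\lambda^{-1/2m})\}$. Since $\rho_j\asymp j^{2m}$ for $j>m$ by Lemma 2(a),
$$w_j\lesssim\min\{1,(N_\lambda/j)^{2m}\},\qquad w_j\gtrsim1\ \ (j\le N_\lambda),\qquad\mathrm{df}(\lambda)\asymp\sum_jw_j^2\asymp N_\lambda.\tag{A.2}$$

Put $S_0=n\|y-\Pi y\|_n^2$ and $S(\lambda)=S_0+\sum_ja_j^\kappa Y_j^2$. The selector $\hat\lambda=\hat\lambda_\kappa$ minimizes $S(\lambda)e^{\mathrm{pen}(\lambda)/n}$, where
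$$\mathrm{pen}=-\frac n{n-m}\sum_{j>m}\log a_j\quad(\kappa=1),\qquad\mathrm{pen}=-2n\log\Big(1-\frac{\mathrm{df}}n\Big)\quad(\kappa=2).$$
Both are nonnegative. For some constants $c_1,C>0$,
$$\mathrm{pen}(\lambda)\ge\sum_jb_j+c_1\mathrm{df}(\lambda)-C,\qquad\text{and}\qquad\mathrm{pen}(\lambda)\lesssim\lambda^{-1/2m}\ \text{ if }0<\lambda\le1.\tag{A.3}$$
For GCV this follows from (A.2) and $\sum b_j+\sum w_j^2=2\,\mathrm{df}\le\mathrm{pen}\le4\,\mathrm{df}$. For REML, use $-\log a_j\ge w_j+w_j^2/2$ and $\int_0^\infty\log(1+C\lambda^{-1}u^{-2m})\,du\lesssim\lambda^{-1/2m}$.

Finally, for $\lambda\le1$ and $0\le k\le\min(p,m)$,
$$\sum_jj^{2k}a_j^\kappa\theta_j^2\lesssim n\lambda^\kappa N_\lambda^{2\kappa m+2k-2p_\kappa}\|f\|_{W^p}^2.\tag{A.4}$$
To see this, split the sum at $N_\lambda$ if $N_\lambda<K$, and at $d$ otherwise. Use $a_j\le\lambda\rho_j$ below the split and $a_j\le1$ above it, and apply Lemma 3(a).

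#### Proof of (3.1)

For $r\le m$, take expectations in (A.1) and use (A.2) and (A.4) with $\kappa=2$. For $r>m$, first use $|e_\lambda|_r\lesssim K^{r-m}|e_\lambda|_m$ from Lemma 1(a). ∎

#### Proof of Theorem 1(a)

We prove two bounds that are valid for all $f\in\mathcal F_r$.

Since $a_j^2\le a_j^\kappa$, Lemma 5 gives $n\|e_{\hat\lambda}\|_n^2\lesssim KS_0/n+Z_d$. Also $ES_0\le nE\|y\|_n^2\lesssim n$. By Lemma 1(a),
$$EL(\hat\lambda)\lesssim A(f)+K^{2r+1}/n.\tag{A.5}$$
This settles the case $K=O(M_\kappa)$, which includes $r>m$.

Next let $r\le m$, and suppose that an integer $M\le K$ satisfies $B(M^{-2m})\lesssim M$. Let $\mathcal E(M)$ be the event of Lemma 4. By (A.2), (A.3) and Lemma 6,
$$B(\hat\lambda)+N_{\hat\lambda}\lesssim M\quad\text{on }\mathcal E(M).\tag{A.6}$$
On this event, (A.1) and (A.2) give
$$n|e_{\hat\lambda}|_r^2\lesssim\sum_jj^{2r}\min\{1,(M/j)^{4m}\}z_j^2+M^{2r}B(\hat\lambda)+\sum_{j>M}j^{2r}\theta_j^2 .$$
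Because $4m-2r\ge2$, it follows that
$$nE[L(\hat\lambda);\mathcal E(M)]\lesssim nA(f)+M^{2r+1}+\sum_{j>M}j^{2r}\theta_j^2.\tag{A.7}$$

Now let $f\in\mathcal F_p$ and $M_\kappa<K$, and take $M=\lceil n^{1/(2p_\kappa+1)}\rceil$. By (A.4), $B(M^{-2m})\lesssim nM^{-2p_\kappa}\le M$. By Lemma 3(a), the last sum in (A.7) is $\lesssim M^{2r+1}$. This proves the bound with $\mathcal E_n=\mathcal E(M)$, whose probability tends to one by Lemma 4.

If all moments are finite, $P(\mathcal E_n^c)$ decays faster than every power of $n$. Since $L(\lambda)\lesssim1+K^{2r}\|y\|_n^2$ for all $\lambda$, the Cauchy–Schwarz inequality shows that $\mathcal E_n^c$ contributes $o(1/n)$ to the risk. ∎

#### Proof of Theorem 1(b)

It suffices to treat the two terms of $\psi_2$ separately.

*Step 1: the approximation term.* Choose a nonzero $f\in G_{d+1}$ such that $f^{(r)}$ is $L_2$-orthogonal to $\{s^{(r)}:s\in\mathcal S\}$. Scale it so that $\|f\|_{W^p}=C_0$. Then $L(\lambda)\ge\|f^{(r)}\|^2\gtrsim K^{-2(p-r)}$ for all $\lambda$.

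*Step 2: the second term for $r\le m$.* Let $l=\lfloor M_2\rfloor$. Lemma 3(b) provides $f\in\mathcal F_p$ with
$$\Theta_l:=\sum_{j\in I_l}\theta_j^2\gtrsim nl^{-2p_2}\ge l.$$
By Lemmas 4 and 7 and (A.1), $\inf_\lambda L(\lambda)\gtrsim l^{2r+1}/n$ with probability tending to one.

*Step 3: $r>m$ and small $\lambda$.* Here $m<q$. We use $f=\beta(x^m+g)$ with $\|g\|_{W^{m+1}}=\epsilon$. By Lemma 3, we can fix $\epsilon\in(0,1)$ so that, for all such $g$,
$$\Theta_l\gtrsim n\beta^2l^{-2m-1}\qquad(l_0\le l\le K).$$
The constants in this step do not depend on $\beta$ or $g$, which are chosen in Step 4.

Let $N_0\ge2l_0$ be a constant. Consider the event on which $\mathcal E(\lfloor\eta N_0/2\rfloor)$ occurs and the conclusion of Lemma 7 holds for every power of two $l\in[N_0/2,K]$. Its probability is at least $1-C/N_0-o(1)$, which exceeds $3/4$ if $N_0$ is large.

On this event, take any $\lambda$ with $N=N_\lambda\ge N_0$, and put $\Lambda=N+n\beta^2\lambda^2N^{2m-1}$. Choose a power of two $l\in(N/2,N]$, so that $\lambda l^{2m}\le1$. Then
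$$n|e_\lambda|_m^2\gtrsim N^{2m}\Lambda,\qquad n\|e_\lambda\|^2\lesssim\Lambda,$$
with constants free of $N_0$. The first bound follows from Lemma 7. The second follows from (A.10), and from (A.4) with $p=m+1$ and $\kappa=2$.

The standard inequality for intermediate derivatives states that
$$\|v^{(m)}\|\lesssim u^m\|v\|+u^{m-r}\|v^{(r)}\|\qquad(v\in W^r,\ u\ge1).$$
Apply it to $e_\lambda$ with $u=cN$, where $c$ is small and $N_0\ge1/c$. The first term on the right is absorbed, which leaves $n|e_\lambda|_r^2\gtrsim N^{2r}\Lambda$.

If $N=K$, then $N^{2r}\Lambda\ge K^{2r+1}$. Otherwise $\lambda=N^{-2m}$, and $N^{2r}\Lambda\ge n\beta^2N^{2r-2m-1}\ge n\beta^2$. Hence
$$L(\lambda)\gtrsim\min(\beta^2,K^{2r+1}/n)\qquad\text{whenever }N_\lambda\ge N_0.$$

*Step 4: $r>m$ and large $\lambda$.* Keep $N_0$ fixed, and let $T>m$ be an integer. Choose $g\in G_{T+r+1}$ with $\|g\|_{W^{m+1}}=\epsilon$ such that $g^{(m)}$ is $L_2$-orthogonal to the $m$th derivatives of $\Phi_T+\mathcal P_r$. Then $\|g^{(m)}\|\gtrsim1/T$.

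If $N_\lambda<N_0$, then $w_j\lesssim j^{-2m}$. By Lemmas 2(b) and 3(a), the function $v_\lambda=n^{-1/2}\sum_{j>T}w_jY_j\phi_j$ therefore satisfies
$$|v_\lambda|_m^2\lesssim n^{-1}\sum_{j>T}j^{-2m}(\theta_j^2+z_j^2)\lesssim\beta^2T^{-4m}+O_P(1/n),$$
uniformly over these $\lambda$.

Since $x^m\in\mathcal P_r$, the functions $f-\hat f_\lambda$ and $\beta g-v_\lambda$ differ by an element of $\Phi_T+\mathcal P_r$. Poincaré's inequality now gives
$$L(\lambda)^{1/2}\ge\inf_{\pi\in\mathcal P_r}\|(f-\hat f_\lambda-\pi)^{(m)}\|\ge\beta\|g^{(m)}\|-|v_\lambda|_m\ge\beta\Big(\frac cT-\frac C{T^{2m}}\Big)-o_P(1).$$
Fix $T$ so that the bracket is positive. Then $\|g\|_{W^p}$ is bounded in $n$, so we can fix $\beta>0$ with $f\in\mathcal F_p$. Steps 3 and 4 together give $\inf_\lambda L(\lambda)\gtrsim\min(1,K^{2r+1}/n)$ with probability at least $1/2$. ∎

#### Proof of Theorem 1(c)

If $r>m$ or $p\le m$, then $\psi_1=\psi_2$, and the first claim follows from part (b). Otherwise it follows from Step 1 and the second claim, which we now prove. Constants may depend on the fixed $f$.

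With probability tending to one, $B(\hat\lambda)\lesssim M_1$. If $M_1<K$, this is (A.6). If $M_1=K$, it follows from Lemmas 4 and 5, because $B(\hat\lambda)\le2\sum_ja_j(\hat\lambda)Y_j^2+2Z_d$.

Since $\Pi f\to f\notin\mathcal P_m$ in $L_2$,
$$\sum_{j>m}\theta_j^2=n\inf_{\pi\in\mathcal P_m}\|\Pi f-\pi\|_n^2\gtrsim n .$$
Thus $a_{m+1}(\hat\lambda)\lesssim M_1/n\to0$, and so $\hat\lambda\lesssim M_1/n\le M_1^{-2m}$. In Lemma 7 with $l=\lfloor M_1\rfloor$ we then have $\tau\lesssim1$. By (A.1), $L(\hat\lambda)\gtrsim M_1^{2r+1}/n$ with probability tending to one. ∎

#### Proof of Theorem 2

The candidate spaces $\mathcal S_K$ are nested, so Assumption 3 holds uniformly for all of them. Write $\Pi_K$ for the corresponding projections.

In this proof, $\phi_j$ denotes an orthonormal basis of $\mathcal S_{\bar K}$ whose first $K+q$ elements span $\mathcal S_K$, for every candidate $K$. The sum $\sum_{j\le K+q}\phi_j(x)^2$ is the same for all orthonormal bases of $\mathcal S_K$. As the candidates are dyadic, Lemma 2(c) holds for this basis too, and hence so does Lemma 4.

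The unpenalized fits have weights $w_j=1\{j\le K+q\}$, and their GCV penalty satisfies $\mathrm{pen}\ge2\,\mathrm{df}=\sum_jb_j+\mathrm{df}$. Let $K_*$ be the smallest candidate that is at least $n^{1/(2p+1)}$; it exists because $p\ge2$. Put $M=K_*+q$. By Lemma 1(b), $n\|f-\Pi_Kf\|_n^2\lesssim M$ for $K=K_*$ and for $K=\bar K$. Lemma 6 therefore shows that, on $\mathcal E(M)$,
$$\hat K\lesssim M,\qquad n\|f-\Pi_{\hat K}f\|_n^2\lesssim M,\qquad n\|\Pi_{\hat K}\varepsilon\|_n^2=Z_{\hat K+q}\lesssim M .$$

Lemma 5 is deterministic, so it applies at $\hat K$. It gives $n\|\tilde f-\Pi_{\hat K}y\|_n^2\lesssim\hat K\|y\|_n^2\lesssim M$. Hence $n\|\tilde f-f\|_n^2\lesssim M$.

Let $K'=\max(\hat K,K_*)\asymp M$. Then $\tilde f\in\mathcal S_{K'}$, and Lemma 1 gives
$$\|\tilde f^{(r)}-f^{(r)}\|^2\lesssim M^{2r}\|\Pi_{K'}(\tilde f-f)\|_n^2+M^{-2(p-r)}\lesssim n^{-2(p-r)/(2p+1)}.$$
The complement of $\mathcal E(M)$ is handled as in Theorem 1(a). ∎

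#### Proof of Theorem 3

Write $\gamma=\gamma_\kappa>1$. Define $T$ by $T^{2r+1}=nR^*$, and put $M=\lceil T^\gamma\rceil$. Note that $nA(f)\le T^{2r+1}$. If $M\ge K$, the upper bound follows from (A.5), so assume $M<K$.

Let $\lambda^*\in[0,\infty]$ attain $R^*$. By (A.1), at $\lambda^*$,
$$\sum_{j>r}j^{2r}(w_j^2+a_j^2\theta_j^2)\lesssim T^{2r+1}.$$
By (A.2), $N_{\lambda^*}\lesssim T=o(K)$, and hence $\lambda^*\gtrsim T^{-2m}$. So $a_j(\lambda^*)\gtrsim\min\{1,(j/T)^{2m}\}$ for $j>m$, and the last display yields
$$\sum_{m<j\le T}j^{4m+2r}\theta_j^2\lesssim T^{4m+2r+1},\qquad\sum_{j>T}j^{2r}\theta_j^2\lesssim T^{2r+1}.$$
Consequently,
$$B(M^{-2m})\lesssim M^{-2\kappa m}T^{4m+2r+1}+T\lesssim M.$$
Now (A.7) and Lemma 4 give $nL(\hat\lambda)=O_P(M^{2r+1})$, as claimed.

For sharpness, take integers $M\to\infty$ with $M\le K$ and $M^{2\kappa m+1}\le cn$. Let
$$f=(M^{2\kappa m+1}/n)^{1/2}\phi_{m+1}.$$
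By Lemma 2(b), $f\in\mathcal F_r$ if $c$ is small. Evaluating (A.1) at $\lambda=M^{-2m/\gamma}$ gives $nR^*\lesssim M^{(2r+1)/\gamma}$. Also $nR^*\to\infty$, because the variance part diverges if $\lambda\to0$ and the bias part diverges if $\lambda$ stays away from zero.

Since $B(M^{-2m})\lesssim M$, (A.6) gives $a_{m+1}(\hat\lambda)^\kappa M^{2\kappa m+1}\lesssim M$. Hence $\hat\lambda\lesssim M^{-2m}$. Lemma 7 with $l=M$ now gives $nL(\hat\lambda)\gtrsim M^{2r+1}\gtrsim(nR^*)^\gamma$ with probability tending to one. ∎

### A.2 Technical Lemmas

Lemmas 1, 2 and 5 hold uniformly for $1\le K=o(n)$; they do not use $K\to\infty$.

**Lemma 1.** *(a) For $s\in\mathcal S$ and $0\le i\le k\le q$, we have $|s|_k\lesssim K^{k-i}|s|_i$. Moreover, $J(s)\asymp|s|_m^2$.*

*(b) For $g\in W^k$ and $0\le i<k\le q$,*
$$K^k\|g-\Pi g\|_n+K^{k-i}\|(g-\Pi g)^{(i)}\|+|\Pi g|_k\lesssim\|g^{(k)}\|.$$
*The $L_2$ projection $\Pi_0$ onto $\mathcal S$ satisfies the same bound.*

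*(c) There is a linear map $U:\mathcal S\to W^m$ such that $\|(Us)^{(m)}\|\lesssim|s|_m$ and $\|(s-Us)^{(i)}\|\lesssim K^{i-m}|s|_m$ for $i<m$.*

*Proof.* (a) The first claim is Markov's inequality on each knot interval, with each jump bounded by the two adjacent values.

On equally spaced knots, $s^{(k)}$ has B-spline coefficients $h^{-k}\Delta^k\alpha_j$ for $k<q$ (de Boor, 1978). The B-splines that are active on a knot interval form a basis of the polynomials of that order there. By scaling,
$$|s|_k^2\asymp h^{1-2k}\sum_j(\Delta^k\alpha_j)^2,\qquad\max_j|h^{-k}\Delta^k\alpha_j|\lesssim\|s^{(k)}\|_\infty.\tag{A.8}$$
For $k=q$, the first relation is an identity. This proves the second claim, which for P-splines with $m<q$ also appears in Kalogridis and Van Aelst (2020).

(b) On each pair of adjacent knot intervals, subtract from $g$ and from $s\in\mathcal S$ a Taylor polynomial of $g$ of degree $k-1$. Applying the local form of (a) and summing gives
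$$K^{k-i}\|(g-s)^{(i)}\|+|s|_k\lesssim K^k\|g-s\|+\|g^{(k)}\|.\tag{A.9}$$
Jackson's inequality for splines states that $\|g-\Pi_0g\|\lesssim K^{-k}\|g^{(k)}\|$ (Schumaker, 2007, Theorem 6.25). With (A.9), this bounds the last two terms for $\Pi_0$.

Apply Assumption 3 to the sum of the B-splines that are active on a given knot interval. This shows that the interval contains $O(n/K)$ design points. Hence $\|v\|_n\lesssim\|v\|+K^{-1}\|v'\|$ for $v\in W^1$, and so $\|g-\Pi_0g\|_n\lesssim K^{-k}\|g^{(k)}\|$.

Both $\|g-\Pi g\|_n$ and $\|\Pi g-\Pi_0g\|_n$ are at most $\|g-\Pi_0g\|_n$. Assumption 3 then gives $\|g-\Pi g\|\lesssim K^{-k}\|g^{(k)}\|$, and (A.9) completes the proof.

(c) If $m<q$, take $Us=s$. If $m=q$, let $h_0$ be the smallest spacing, and let $\omega$ be a polynomial with $\int_0^1u^i\omega(u)\,du=1\{i=0\}$ for $0\le i<q$. Continue $s$ to the right by its last piece, and put
$$Us(x)=\int_0^1s(x+h_0u)\omega(u)\,du.$$
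Then $Us\in W^q$. Expanding $s$ in truncated powers gives
$$Us-s=\sum_i[s]_i\,h_0^{q-1}\zeta\{(x-t_i)/h_0\},$$
where $\zeta$ is a fixed piecewise polynomial supported on $[-1,0]$. The summands do not overlap, so the bounds follow by scaling. ∎

**Lemma 2.** *(a) $\rho_j\asymp j^{2m}$ for $m<j\le d$.*

*(b) $|s|_k^2\asymp\sum_{j>k}j^{2k}c_j(s)^2$ for $s\in\mathcal S$ and $0\le k\le m$.*

*(c) $\sup_x\sum_{j\le l}\phi_j(x)^2\lesssim l$ for $l\le d$.*

*Proof.* (a) The space $\Phi_j$ contains some $s\ne0$ that is $L_2$-orthogonal to all piecewise polynomials of degree less than $m$ on $\lfloor(j-1)/m\rfloor$ equal intervals. Approximating $Us$ by such a function gives
$$\|s\|\lesssim\|s-Us\|+j^{-m}\|(Us)^{(m)}\|\lesssim j^{-m}|s|_m\lesssim j^{-m}\rho_j^{1/2}\|s\| .$$
This is the lower bound.

If $j\le cK$ with $c$ small, Lemma 1(b) gives $\|\Pi g\|\ge\|g\|/2$ and $|\Pi g|_m\lesssim j^m\|g\|$ on $G_j$. The min–max principle then gives $\rho_j\lesssim j^{2m}$. For $j>cK$, use $\rho_d\lesssim K^{2m}$ from Lemma 1(a).

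(b) The cases $k=0$ and $k=m$ are now immediate, so let $0<k<m$. Let $X^k$ be $\mathbb R^d$ with squared norm $\sum_jj^{2k}c_j^2$. By Lemma 1, the maps
$$g\mapsto c(\Pi_0g)\ \text{ from }W^i\text{ to }X^i,\qquad c\mapsto U\sum_jc_j\phi_j\ \text{ from }X^i\text{ to }W^i$$
are uniformly bounded for $i=0$ and $i=m$.

The interpolation spaces are $[L_2,W^m]_{k/m}=W^k$ (Lions and Magenes, 1972, Chapter 1) and $[X^0,X^m]_{k/m}=X^k$. Both maps are therefore uniformly bounded for $i=k$. Hence
$$\|c(s)\|_{X^k}\lesssim\|s\|_{W^k}\lesssim\|Us\|_{W^k}+K^{k-m}|s|_m\lesssim\|c(s)\|_{X^k}.$$
Apply this to $s-\pi$ and minimize over $\pi\in\mathcal P_k=\Phi_k$. By Poincaré's inequality, $\inf_\pi\|s-\pi\|_{W^k}\asymp|s|_k$.

(c) For $v\in\Phi_l$, part (b) gives $\|v\|_\infty^2\le\|v\|^2+2\|v\|\|v'\|\lesssim l\|v\|_n^2$. Take $v=\sum_{j\le l}\phi_j(x)\phi_j$. ∎

The next lemma shows that the boundary effect found by Rice and Rosenblatt (1983) for smoothing splines is present, with the same exponent, for every number of knots.

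**Lemma 3.** *(a) For $f\in W^p$, $1\le p\le q$, $N\ge1$ and $0\le k\le\min(p,m)$,*
$$\sum_{j\le N}\rho_j^\kappa c_j(f)^2\lesssim N^{2\kappa m-2p_\kappa}\|f\|_{W^p}^2,\qquad\sum_{j>N}j^{2k}c_j(f)^2\lesssim N^{2k-2p_\kappa}\|f\|_{W^p}^2 .$$

*(b) There are constants $\eta\in(0,1/2)$ and $l_0\ge m/\eta$ such that the following holds for $l_0\le l\le K$ and $I_l=\{j:\eta l<j\le l\}$. If $m<q$, then $\sum_{I_l}c_j(x^m)^2\gtrsim l^{-2m-1}$. If $p\le m$, then some $f\in\mathcal F_p$ has $\sum_{I_l}c_j(f)^2\gtrsim l^{-2p}$.*

*Proof.* (a) If $p_\kappa\le m$, Lemmas 1(b) and 2(b) give $\sum_jj^{2p_\kappa}c_j(f)^2\lesssim\|f\|_{W^p}^2$, which implies both bounds.

Otherwise $\kappa=2$ and $m<p\le q$. Let $J(\cdot,\cdot)$ be the bilinear form of $J$. We claim that
$$|J(s,v)|\lesssim(|s|_m+|s|_{m+1})\|v^{(m-1)}\|_\infty\qquad(s,v\in\mathcal S).$$
For O-splines, integrate $\int s^{(m)}\,dv^{(m-1)}$ by parts. The supremum and the total variation of $s^{(m)}$ are both $\lesssim|s|_m+|s|_{m+1}$. For P-splines, $J(s,v)=\sum_ju_j\Delta\nu_j$, where $u_j$ and $\nu_j$ are the B-spline coefficients of $s^{(m)}$ and $v^{(m-1)}$. Sum by parts and use (A.8), which gives $\max|u_j|+\sum|\Delta u_j|\lesssim|s|_m+|s|_{m+1}$ and $\max|\nu_j|\lesssim\|v^{(m-1)}\|_\infty$.

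Take $s=\Pi f$ and $v=\sum_{j\le N}\rho_jc_j(f)\phi_j$. Then
$$J(s,v)=\|v\|_n^2=D_N:=\sum_{j\le N}\rho_j^2c_j(f)^2.$$
As in Lemma 2(c), $\|v^{(m-1)}\|_\infty^2\lesssim N^{2m-1}D_N$. Hence $D_N\lesssim N^{2m-1}\|f\|_{W^{m+1}}^2$, which is the first bound. It implies
$$\sum_{l\le j<2l}c_j(f)^2\lesssim l^{-2m-1}\|f\|_{W^{m+1}}^2\qquad(l>m).$$
The second bound follows by summing over dyadic blocks, with any terms $j\le m$ controlled by $\|f\|_n^2$.

(b) Let $m<q$ and $f=x^m$. For an interior knot $t$, put $v=(1-x/t)_+^{q-1}\in\mathcal S$. Then $\|v\|\asymp t^{1/2}$ and $|v|_m\asymp t^{1/2-m}$.

We claim that $|J(f,v)|\gtrsim t^{1-m}$. For O-splines, $J(f,v)=-m!\,v^{(m-1)}(0)$, and the claim follows. For P-splines, $J(f,v)=m!(\nu_{\rm last}-\nu_{\rm first})$. By Marsden's identity (de Boor, 1978), the coefficient of a B-spline in the expansion of $(t-x)_+^{q-m}$ is the product of $(t-u)_+$ over its $q-m$ inner knots $u$. These knots are all $\le0$ for the first B-spline and all $\ge1$ for the last. So $|\nu_{\rm first}|\ge|v^{(m-1)}(0)|$ and $\nu_{\rm last}=0$, and the claim follows again.

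Split $J(f,v)=\sum_j\rho_jc_j(f)c_j(v)$ at $l$. The Cauchy–Schwarz inequality and part (a) give
$$t^{1-m}\lesssim D_l^{1/2}t^{1/2}+l^{-1/2}t^{1/2-m}.$$
For a large constant $C_1$ and $2C_1<l\le K$, there is a knot $t\in[C_1/l,2C_1/l]$. For this $t$ the last term is absorbed, so $D_l\gtrsim l^{2m-1}$. Since $D_{\eta l}\lesssim(\eta l)^{2m-1}$, a small $\eta$ gives $D_l-D_{\eta l}\gtrsim l^{2m-1}$. This proves the first assertion.

For the second, choose $g\in G_{\lfloor\eta l\rfloor+1}$ with $\|g\|=1$ and $c_j(g)=0$ for $j\le\eta l$. Lemmas 1(b) and 2(b) with $k=1$ give $\|g-\Pi g\|\lesssim\eta$ and $\sum_{j>l}c_j(g)^2\lesssim\eta^2$. For small $\eta$ it follows that $\sum_{I_l}c_j(g)^2\gtrsim1$. Take $f=cl^{-p}g$. ∎

Fix $\delta\in(0,1/6]$, small enough for Lemma 6. For an integer $1\le M\le d$, let
$$\mathcal E(M)=\big\{|Z_l-l|\le\delta l\text{ for all }M\le l\le d\big\}\cap\big\{\big|\|\varepsilon\|_n^2-1\big|\le\delta\big\}.$$

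**Lemma 4.** *For any orthonormal basis that satisfies Lemma 2(c), $P\{\mathcal E(M)^c\}\le C/M+o(1)$, uniformly in $M$. If all moments are finite, $P\{\mathcal E(M)^c\}\le C_kM^{-k}$ for every $k$. On $\mathcal E(M)$, every nonincreasing sequence $u_j\in[0,1]$ satisfies*
$$\sum_ju_jz_j^2\le(1+\delta)\Big(\sum_ju_j+M\Big).\tag{A.10}$$

*Proof.* Write $Z_l=\varepsilon^T\Gamma_l\varepsilon$, where $\Gamma_l$ is an orthogonal projection of rank $l$ with diagonal entries at most $Cl/n$. The off-diagonal part of this quadratic form has mean zero and variance at most $2l$.

For the diagonal part, split $\varepsilon_i^2$ according to whether $|\varepsilon_i|\le T$, and center both pieces. Hoeffding's maximal inequality for the bounded piece and the triangle inequality for the other give
$$E\max_{l\le d}\frac1l\Big|\sum_i(\Gamma_l)_{ii}(\varepsilon_i^2-1)\Big|\lesssim T^2\sqrt{\frac{\log(2d)}n}+E[\varepsilon_1^2;|\varepsilon_1|>T].$$
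Letting $n\to\infty$ and then $T\to\infty$ shows that the left side tends to zero.

We may assume $M\ge8/\delta$. Define the grid $l_1=M$, $l_{i+1}=\min\{d,\lceil(1+\delta/8)l_i\rceil\}$, stopped at $d$. By Chebyshev's inequality and the last display, $|Z_{l_i}-l_i|\le\delta l_i/2$ for all $i$, except with probability
$$C\sum_i1/l_i+o(1)\le C'/M+o(1).$$
Since $Z_l$ is nondecreasing and $l_{i+1}\le(1+\delta/4)l_i$, this gives $|Z_l-l|\le\delta l$ for all $M\le l\le d$. The law of large numbers handles $\|\varepsilon\|_n$.

Whittle's (1960) inequality states that, for any matrix $\Gamma$ and $k\ge2$,
$$E|\varepsilon^T\Gamma\varepsilon-\operatorname{tr}\Gamma|^k\le C_kE|\varepsilon_1|^{2k}\|\Gamma\|_F^k.$$
Applied to $\Gamma_l$ and to the identity, with a union bound over $l$, it gives the second claim.

Finally, $Z_l\le(1+\delta)(l+M)$ for all $l$ on $\mathcal E(M)$. Summation by parts gives (A.10). ∎

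**Lemma 5.** *For every data vector, $X:=\sum_ja_j(\hat\lambda)^\kappa Y_j^2\lesssim KS_0/n$.*

*Proof.* We may assume $\hat\lambda>0$. Let $\mu=\frac14\min(\hat\lambda,1/\rho_d)$. Then $a_j(\mu)\le\mu\rho_j\le a_j(\hat\lambda)/2$ for all $j$.

We also have $\mathrm{pen}(\mu)-\mathrm{pen}(\hat\lambda)\le CK$. For GCV this holds because $\mathrm{pen}\le4d$. For REML it follows from $a_j(\mu)\ge a_j(\hat\lambda)/4$ if $\mu=\hat\lambda/4$. Otherwise it follows from the integral bound used for (A.3), which gives $\mathrm{pen}(\mu)\lesssim\rho_d^{1/2m}\lesssim K$.

Minimality of $\hat\lambda$ now gives $S_0+X\le(S_0+X/2)e^{CK/n}$. Since $K=o(n)$, the claim follows. ∎

The next lemma is a constant-factor oracle inequality in the spirit of Kneip (1994). It is deterministic on $\mathcal E(M)$, which is why a finite variance suffices.

**Lemma 6.** *Let $f\in\mathcal F_1$, and take any orthonormal basis of $\mathcal S$. Let $w(\lambda)$ be any family of nonincreasing sequences in $[0,1]^d$, and define $a_j$, $b_j$, $B$, $S$ and $\mathrm{df}$ from it as above. Let $\hat\lambda$ minimize $Se^{\mathrm{pen}/n}$, where $\mathrm{pen}\ge0$ satisfies the first inequality in (A.3). Suppose that $\delta\le c_1/20$ and, for some $\mu$,*
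$$B(\mu)+\mathrm{df}(\mu)+\mathrm{pen}(\mu)\lesssim M.$$
*Then $B(\hat\lambda)+\mathrm{df}(\hat\lambda)\lesssim M$ on $\mathcal E(M)$.*

*Proof.* Work on $\mathcal E(M)$, and use hats for quantities evaluated at $\hat\lambda$. Since $\|f-\Pi f\|_n\lesssim1/K$ and $Z_d=o(n)$, we have $|S_0/n-1|\le2\delta$. Also $S(\mu)\le S_0+2B(\mu)+2Z_d\le2n$. Minimality of $\hat\lambda$ gives
$$\hat S+(1-2\delta)\widehat{\mathrm{pen}}\le\hat Se^{\widehat{\mathrm{pen}}/n}\le S(\mu)e^{\mathrm{pen}(\mu)/n}\le S(\mu)+CM.\tag{A.11}$$

Put $V(\lambda)=\sum_jb_jz_j^2$. Since $b_j\le2w_j$, (A.10) gives $V(\mu)\lesssim M$. Expanding the squares,
$$\hat S-S(\mu)=\hat B-B(\mu)-\hat V+V(\mu)+2\sum_j\{\hat a_j^\kappa-a_j(\mu)^\kappa\}\theta_jz_j .$$
For $u,v\in[0,1]$ we have $|u-v|\le\sqrt{u(1-v)}+\sqrt{v(1-u)}$. The last term is therefore bounded in absolute value by
$$2\{\hat BV(\mu)\}^{1/2}+2\{B(\mu)\hat V\}^{1/2}\le\hat B/2+\delta\hat V+CM .$$

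Insert this into (A.11), and use (A.3) and (A.10). The result is
$$\frac{\hat B}2+(1-2\delta)\Big(\sum_j\hat b_j+c_1\widehat{\mathrm{df}}\Big)-(1+\delta)^2\sum_j\hat b_j\le CM .$$
Since $\sum_j\hat b_j\le2\widehat{\mathrm{df}}$, the left side is at least
$$\hat B/2+\{(1-2\delta)c_1-10\delta\}\widehat{\mathrm{df}}\ge\hat B/2+c_1\widehat{\mathrm{df}}/6.\qquad∎$$

**Lemma 7.** *Fix $f$ and $l_0\le l\le K$. On $\mathcal E(\lfloor\eta l\rfloor)$, outside an event of probability at most $16/l$, the following holds simultaneously for all $\lambda$:*
$$\sum_{j\in I_l}(w_jz_j-a_j\theta_j)^2\gtrsim\frac{l+\tau^2\Theta_l}{(1+\tau)^2}\ge\frac12\min(l,\Theta_l).$$
*Here $\tau=\lambda l^{2m}$ and $\Theta_l=\sum_{j\in I_l}\theta_j^2$.*

*Proof.* Let $z=(z_j)_{j\in I_l}$ and $u=(\rho_j\theta_j)_{j\in I_l}$. On the stated event,
$$|z|^2=Z_l-Z_{\lfloor\eta l\rfloor}\ge(1-\delta)l-(1+\delta)l/2\ge l/4.$$
The vector $u$ is deterministic and does not depend on $\lambda$. By Chebyshev's inequality, $(u^Tz)^2\le l|u|^2/16$ except with probability at most $16/l$. Then $|u^Tz|\le|u||z|/2$, and so
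$$|z-\lambda u|^2\ge\tfrac12(|z|^2+\lambda^2|u|^2)\qquad\text{for all }\lambda.$$

Now $w_jz_j-a_j\theta_j=w_j(z_j-\lambda u_j)$. On $I_l$ we have $w_j\gtrsim(1+\tau)^{-1}$ and $\rho_j\asymp l^{2m}$. This proves the claim for finite $\lambda$, and the case $\lambda=\infty$ follows by continuity. ∎
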